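# Location-Private Buyer Grouping for Double Spectrum Auctions with a Logarithmic Number of Extra Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double spectrum auctions reuse channels by partitioning the buyers into conflict-free groups. The differentially private auction DDSM of Chen et al. protects bids, but it treats the conflict graph as public, and its prices can reveal that a buyer is present at a given place. We ask how many groups are needed if the grouping must hide each buyer's presence and conflicts from all other buyers together. For conflict graphs of maximum degree $\Delta$, the non-private answer is $\Delta+1$. We prove that $\Delta+O(\epsilon^{-2}\log(1/\delta))$ groups suffice for $(\epsilon,\delta)$-privacy, using random greedy coloring. The overhead depends neither on $\Delta$ nor on the number of buyers. For every small fixed $\epsilon$, its dependence on $\delta$ is optimal among such bounds. Pure privacy behaves differently: it requires $(e-\eta)\Delta$ groups for large $\Delta$, once $\epsilon$ is below a constant that depends only on $\eta$.

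## I. Introduction

A radio channel can serve several buyers at once, provided that they do not interfere. Double spectrum auctions exploit this by computing a conflict graph from the buyers' locations, coloring it, and letting each color class bid as one group [2]. Chen, Ni, Zhong, Zhang and Cui [1] added differential privacy to this design. Their mechanism, DDSM, accepts any grouping algorithm that ignores the bids, and it draws the clearing prices from the exponential mechanism [3].

Their guarantee compares auctions with the same buyers at the same places. It can fail badly when one buyer joins. Let $\Delta$ be even, and take two disjoint cliques $a_1,\dots,a_\Delta$ and $a'_1,\dots,a'_\Delta$. Buyers of odd index bid 10, the others bid 1, and $\Delta/2$ sellers quote 1. A group bids its size times its lowest bid. First-fit grouping pairs $a_i$ with $a'_i$, so $\Delta/2$ groups bid 20.

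Now add a buyer who is processed first, bids 1, and conflicts with every $a_i$. Each $a_i$ moves to the next group, and no group bids more than 2. Suppose that DDSM scores prices by the number of trades. For large $\Delta$, its buying price exceeds 2 with constant probability in the first auction, and with exponentially small probability in the second. The price exposes the newcomer.

We therefore ask whether the grouping itself can be private. Giving every potential buyer a permanent group of its own achieves this, but abandons spatial reuse. The question is how many groups privacy costs. To our knowledge it has not been studied. Our results are the following.

- **An additive upper bound.** With $\Delta+O(\epsilon^{-2}\log(1/\delta))$ groups, random greedy coloring hides any one buyer from the coalition of all others (Theorem 1). The guarantee extends to the clearing prices (Theorem 2).
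- **A lower bound that matches in $\delta$.** For small $\epsilon$ and $\delta\le\epsilon^2$, an overhead valid for all $\Delta$ must be $\Omega(\epsilon^{-1}\log(1/\delta))$. For fixed small $\epsilon$ and each individual $\Delta$, we determine the overhead up to a logarithmic factor (Theorem 4 and Corollary 1).
- **A separation of pure and approximate privacy.** For $\delta=0$ and a small constant $\epsilon$, the number of groups must grow by a factor of almost $e$ (Theorem 5).

Section II discusses earlier work, and Section III gives the model. Section IV presents and analyzes the mechanism. Section V proves the lower bounds, Section VI compares the bounds, and Section VII concludes.

## II. Related Work

**Private auctions and allocations.** Bid-independent grouping comes from TRUST [2], and private price selection from McSherry and Talwar [3]. DDSM [1] combines the two. Kearns et al. [4] introduced joint differential privacy, in which the outputs given to all other agents must hide one agent's input. It has been applied to matchings [5] and call auctions [6]. These applications have supply constraints rather than a private conflict graph.

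**Private graph algorithms.** We use node privacy on graphs of bounded degree, a setting studied for graph statistics in [7], [8]. The closest work on private coloring is by Christiansen et al. [9]. They publish the whole coloring under edge privacy, which forces some edges to be monochromatic. Our colorings are always proper. This is possible because a buyer's own color is withheld from the coalition attacking it.

Random greedy coloring is folklore. The fact that a random order leaves most vertices many free colors is used, for example, by Assadi and Yazdanyar [10]. Our contribution is the privacy analysis.

**Finitely dependent colorings.** Holroyd and Liggett [11] constructed proper colorings whose restrictions to non-adjacent sets are exactly independent, and they noted the relevance to privacy. Timár [12] gave finitely dependent colorings of general bounded-degree graphs with $2^{O(\Delta^2)}$ colors.

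Using Shearer's threshold [13], [14], Holroyd and Liggett also showed that a 1-dependent coloring of the $\Delta$-regular tree with identical marginals needs $\Delta^\Delta/(\Delta-1)^{\Delta-1}\sim e\Delta$ colors. Theorem 5 borrows this obstruction. Its proof must work without independence, and it must tolerate a loss of $e^\epsilon$ per vertex while $\Delta$ grows.

## III. Technical Preliminaries

### A. Problem Model

There is a trusted auctioneer, a public population $[N]$ of potential buyers, and a public degree bound $\Delta\ge1$. The participating buyers and their conflicts form a graph $G$ with vertex set $V\subseteq[N]$ and maximum degree at most $\Delta$. We call such graphs *admissible*, and write $\Gamma(v)$ for the set of neighbors of $v$.

A *grouping* with $L$ groups is a proper coloring $x:V\to[L]$, and $x_v$ is the *label* of $v$. A *grouping rule* assigns a distribution $\mu_G$ on groupings to each admissible graph. It sees only the graph and the buyers' identities.

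The market is that of [1]. Sellers quote integers in $[1,q_{\max}]$, and buyers bid integers in $[1,b_{\max}]$. A group bids its size times its lowest bid, and an empty group bids 0. For selling and buying prices $p_s$ and $p_g$, the number of trades is
$$K(p_s,p_g)=\min\{\#\text{sellers quoting at most }p_s,\ \#\text{groups bidding at least }p_g\}.$$
Prices come from the set $\mathbb P$ of integer pairs with $1\le p_s\le q_{\max}$ and $p_s\le p_g\le Nb_{\max}$. We use $N$ where [1] uses the largest group size, since that size now depends on private data.

### B. Related Solution Concepts

Write $P\approx_{\epsilon,\delta}Q$ if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all events $E$. The same inequalities then hold for expectations of $[0,1]$-valued functions.

**Definition 1 (Private grouping).** A rule is *$(\epsilon,\delta)$-private* if, for every admissible $G$ and every $v\in V$,
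$$\mu_G|_{V\setminus\{v\}}\ \approx_{\epsilon,\delta}\ \mu_{G-v}.$$
Let $L^*(\Delta,\epsilon,\delta)$ be the least $L$ for which such a rule exists for every $N$.

This is joint differential privacy [4] with respect to node removal. A change of location is a removal followed by an insertion, so it is hidden with parameters $(2\epsilon,(1+e^\epsilon)\delta)$. The complete graph shows that $L^*\ge\Delta+1$.

**Lemma 1 (Chains).** Suppose that $t$ vertex insertions and deletions lead from $G$ to $G'$ through admissible graphs. Let $E$ depend only on labels of vertices present throughout, and on independent randomness. Under an $(\epsilon,\delta)$-private rule,
$$\Pr_G[E]\le e^{t\epsilon}\big(\Pr_{G'}[E]+t\delta\big).$$

*Proof.* Apply Definition 1 at each step. ∎

**Lemma 2 (Symmetry).** If an $(\epsilon,\delta)$-private rule with $L$ groups exists on $[N]$, then one exists that is invariant under graph isomorphisms.

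*Proof.* Rename the buyers by a uniformly random permutation of $[N]$, apply the rule, and restore the names. The privacy inequalities hold for each permutation and survive averaging. ∎

We use the following standard results.

**Lemma 3 ([15]–[17]).**

(a) Suppose that, given the past, the $i$th increment of a martingale lies in an interval of length at most the constant $\beta_i$. Then each one-sided deviation of at least $t$ from its initial value has probability at most $\exp(-2t^2/\sum_i\beta_i^2)$.

(b) Suppose that a function of $n$ independent variables changes by at most 1 when one variable changes. Then it deviates from its mean by at least $t$ with probability at most $2e^{-2t^2/n}$.

(c) Suppose that at most a fraction $p$ of a set is marked. Then a uniform $j$-subset has at least $(p+t)j$ marked elements with probability at most $e^{-2t^2j}$.

(d) Any $t$ coordinates of an exchangeable sequence of length $n$ are within total variation distance $t^2/n$ of a mixture of i.i.d. sequences.

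## IV. Our Mechanism: Location-Private Grouping

### A. Design Rationale

A buyer $v$ affects the others only by denying one label to its neighbors. If labels are chosen at random, many labels are missing from its neighborhood by chance, and they hide the one that $v$ took.

The danger is a label that the neighbors could have chosen many times but never did. A neighbor with $f$ free labels multiplies the evidence for such a label by about $1+1/f$. With $s$ spare groups, the worst-case bound $f\ge s$ gives only $e^{\Delta/s}$ for the total evidence.

A random order repairs this. The neighbor of $v$ that comes $\rho$th from last has at least about $s+\rho$ free labels, whatever the graph is. The product of the evidence then telescopes, and $\Delta$ drops out.

### B. Design Detail

Let $L=\Delta+s$, and let $\epsilon'>0$ be the privacy budget for prices.

**(1) Buyer group formation.**

> **Algorithm 1: Random greedy grouping**
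>
> 1. Order the participating buyers uniformly at random.
> 2. For each buyer $u$ in this order, let $F_u\subseteq[L]$ be the set of labels not used by its earlier neighbors. Choose $x_u$ uniformly from $F_u$.

The result is always a proper coloring, and the running time is $O(|V|L)$.

**(2) Price selection.** As in the improved DDSM, draw $(p_s,p_g)\in\mathbb P$ with probability proportional to $\exp(\epsilon'K(p_s,p_g)/2)$.

**(3) Release.** Publish the prices, and tell each buyer its own label.

Trades can then be executed as in [1]. Our guarantee covers labels and prices. Like the privacy proof in [1], it does not cover the list of winners or their individual charges.

### C. Analysis

**Theorem 1.** Let $0<\epsilon\le1$, $0<\delta<1$ and $\Lambda=\ln(2/\delta)$. If
$$s\ge\max\{3400,\ 128\Lambda,\ 20\Lambda/\epsilon^2\},$$
then Algorithm 1 is $(\epsilon,\delta)$-private for every $\Delta$ and $N$.

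The constants are not optimized. The proof has two parts: a bound for a fixed order, and a property of random orders.

Fix $G$, a buyer $v$, and an order of $V$. Let $f_u$ be $L$ minus the number of earlier neighbors of $u$ in $G$. Let $u_1,\dots,u_r$ be the neighbors of $v$ that come after $v$, listed in order. Define
$$\beta_i=\frac1{f_v}\prod_{h=1}^{i}\Big(1+\frac1{f_{u_h}}\Big),\qquad S=\sum_{i=1}^r\beta_i^2 .$$
These numbers depend on the order but not on the labels.

Let $P$ be the law of the labels of $V\setminus\{v\}$ when the algorithm runs on $G$ in this order. Let $Q$ be their law when it runs on $G-v$ in the induced order.

**Lemma 4.** The ratio $Z=dP/dQ$ exists. If $r=0$, then $Z=1$. Otherwise, for $t>0$, each of $Q(Z\ge1+t)$ and $Q(Z\le1-t)$ is at most $e^{-2t^2/S}$.

*Proof.* Every proper coloring $x$ of $G-v$ has positive probability under $Q$, so $Z$ exists.

Given $x$, let $F_0$ be the set of labels not used by the earlier neighbors of $v$. For $i\ge1$, let $F_i$ be the free set of $u_i$ in the run on $G-v$, and put $\ell_i=|F_i|$. Then $|F_0|\ge f_v$. Also $\ell_i\ge f_{u_i}+1$, because $v$ is an earlier neighbor of $u_i$ in $G$.

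Define weights on labels by $w_0(c)=\mathbf 1[c\in F_0]/|F_0|$ and
$$w_i(c)=\begin{cases}w_{i-1}(c),&c\notin F_i,\\ 0,&c=x_{u_i},\\ \dfrac{\ell_i}{\ell_i-1}\,w_{i-1}(c),&c\in F_i\setminus\{x_{u_i}\}.\end{cases}$$

In either run, the probability of a proper coloring is the product of the reciprocals of the sizes of the free sets. Inserting $v$ with label $c\in F_0$ contributes the factor $1/|F_0|$ and removes $c$ from each $F_i$ with $i\ge1$. It changes no other free set. Hence the run on $G$ produces $x$ together with $x_v=c$ with probability $Q(x)w_r(c)$. Writing $Z_i=\sum_c w_i(c)$, we obtain $Z_0=1$ and $Z_r=Z$.

Reveal the labels in order under $Q$. Just before $u_i$ is labeled, $F_i$ and $w_{i-1}$ are known, and $x_{u_i}$ is uniform on $F_i$. Moreover,
$$Z_i-Z_{i-1}=\frac{\ell_i}{\ell_i-1}\Big(\frac1{\ell_i}\sum_{c\in F_i}w_{i-1}(c)-w_{i-1}(x_{u_i})\Big).$$
This has conditional mean zero. It lies in an interval of length at most $\frac{\ell_i}{\ell_i-1}\max_c w_{i-1}(c)\le\beta_i$. Lemma 3(a) completes the proof. ∎

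**Lemma 5.** If $s\ge\max\{3400,128\Lambda\}$, then a uniformly random order has $S\le15/s$ with probability at least $1-\delta/2$.

*Proof.* For each $u\in\Gamma(v)\cup\{v\}$, add new dummy elements to $\Gamma(u)$ to obtain a set $\tilde\Gamma(u)$ of size exactly $\Delta$. Order the buyers and dummies together uniformly at random. Define

- $\sigma(u)$, the number of elements of $\tilde\Gamma(u)$ that come after $u$;
- $\rho(u)$, the number of elements of $\tilde\Gamma(v)\cup\{v\}$ that come after $u$.

Then $f_u\ge s+\sigma(u)$ and $\sigma(v)=\rho(v)$. The values $\rho(u)$ are distinct, and each is uniform on $\{0,\dots,\Delta\}$.

*(1) Comparing $\sigma$ with $\rho$.* Fix $u\in\Gamma(v)$. The sets $A=(\tilde\Gamma(v)\cup\{v\})\setminus\{u\}$ and $B=\tilde\Gamma(u)$ both have size $\Delta$, and neither contains $u$. Pair the elements of $A\setminus B$ with those of $B\setminus A$.

Swapping the positions within a pair preserves the law of the order and the sum $n=\rho(u)+\sigma(u)$. It negates that pair's contribution to $\rho(u)-\sigma(u)$. So, given the order up to these swaps, $\rho(u)-\sigma(u)$ is a sum of at most $n$ independent uniform signs. For $n\ge1$, Lemma 3(a) shows that it exceeds
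$$t(n)=\sqrt{2n\big(\Lambda+3\ln(n+1)\big)}$$
with probability at most $e^{-\Lambda}(n+1)^{-3}$. For $n=0$ it equals zero.

Furthermore,
$$\Pr[\rho(u)+\sigma(u)=n]\le\Pr[\rho(u)\le n]\le\frac{n+1}{\Delta+1}.$$
Sum over $n$ and over the at most $\Delta$ neighbors of $v$. Except with probability $e^{-\Lambda}\sum_{n\ge1}(n+1)^{-2}\le\delta/2$, we have
$$\rho(u)-\sigma(u)\le t\big(\rho(u)+\sigma(u)\big)\quad\text{for all }u\in\Gamma(v).\tag{1}$$

*(2) Bounding the free sets.* Assume (1). Put $y_u=s+\rho(u)$ and $\gamma(y)=\frac14s^{1/4}y^{3/4}$. For $y\ge s$,
$$\Lambda\le\frac{\sqrt{sy}}{128},\qquad 3\ln(2y)\le\frac{\sqrt{sy}}{128}.$$
The second inequality holds at $y=s$ because $s\ge3400$. It persists because $\ln(2y)/\sqrt y$ decreases on this range.

If $\sigma(u)<\rho(u)$, then $n+1\le2y_u$, so
$$t(n)\le\sqrt{4y_u\cdot\sqrt{sy_u}/64}=\gamma(y_u).$$
In all cases, therefore, $f_u\ge y_u-\gamma(y_u)$ for $u\in\Gamma(v)$. Also $f_v\ge y_v$.

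*(3) Telescoping.* For $y\ge s$ we have $\gamma(y)\le y/4$. Hence
$$\frac{1+1/(y-\gamma(y))}{1+1/y}=1+\frac{\gamma(y)}{(y-\gamma(y))(y+1)}\le\exp\Big(\frac{s^{1/4}y^{-1/4}}{3(y+1)}\Big).$$
Since $y^{-1/4}/(y+1)\le4\big(y^{-1/4}-(y+1)^{-1/4}\big)$, the exponents sum to at most $4/3$ over all integers $y\ge s$.

The integers $y_{u_1}>\dots>y_{u_i}$ are distinct and smaller than $y_v$. Thus
$$\beta_i\le\frac1{y_v}\prod_{y=y_{u_i}}^{y_v-1}\Big(1+\frac1{y-\gamma(y)}\Big)\le\frac{e^{4/3}}{y_v}\prod_{y=y_{u_i}}^{y_v-1}\frac{y+1}{y}=\frac{e^{4/3}}{y_{u_i}}.$$
It follows that $S\le e^{8/3}\sum_{y\ge s}y^{-2}\le e^{8/3}/(s-1)\le15/s$. ∎

*Proof of Theorem 1.* Fix an order with $S\le15/s$ and an event $E$. By Lemma 4,
$$P(E)-e^\epsilon Q(E)\le\mathbb E_Q(Z-1-\epsilon)_+\le\int_\epsilon^\infty e^{-2st^2/15}\,dt\le\frac{15}{4s\epsilon}\,e^{-2s\epsilon^2/15}\le\frac\delta2 .$$
For $\epsilon\le1$ we have $(1-e^{-\epsilon})^2\ge3\epsilon^2/8$. Hence
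$$Q(E)-e^\epsilon P(E)\le Q(Z<e^{-\epsilon})\le e^{-s\epsilon^2/20}\le\frac\delta2 .$$
Now average over the order, which induces a uniform order on $V\setminus\{v\}$. By Lemma 5, the remaining orders add at most $\delta/2$ to each inequality. ∎

The proof gives two extensions without change. First, $E$ may depend on the relative order of the other buyers, so that order need not be secret. Second, each buyer may have its own private list of at least $\Delta+s$ acceptable labels, since we used only lower bounds on the sizes of the free sets.

We next include the prices.

**Theorem 2.** Under the assumptions of Theorem 1, the mechanism has the following properties.

1. Adding or removing a buyer changes the joint law of the prices and all other buyers' labels only within $\approx_{\epsilon+\epsilon',\delta}$.
2. Changing one bid or quotation changes the joint law of the prices and all labels only within $\approx_{\epsilon',0}$.
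3. Given the grouping, $\mathbb E K\ge\max_{\mathbb P}K-(2/\epsilon')\ln|\mathbb P|$.

*Proof.* For a fixed grouping, each of these changes affects one group bid or one quotation. So $K$ changes by at most 1 at every price pair, and each price probability changes by a factor of at most $e^{\epsilon'}$. The grouping ignores bids and quotations, which gives part 2.

For part 1, fix an event. Let $\phi(x)$ be its probability given the grouping $x$ when $v$ is present. Let $\psi(x_{-v})$ be its probability given the grouping $x_{-v}$ when $v$ is absent. Then $\phi\le\min\{1,e^{\epsilon'}\psi\}$ and $\psi\le e^{\epsilon'}\phi$. Apply Theorem 1 to the $[0,1]$-valued functions $\min\{1,e^{\epsilon'}\psi\}$ and $\psi$. This gives
$$\mathbb E_G\phi\le e^{\epsilon+\epsilon'}\mathbb E_{G-v}\psi+\delta,\qquad \mathbb E_{G-v}\psi\le e^{\epsilon+\epsilon'}\mathbb E_G\phi+\delta .$$

Part 3 is the usual guarantee of the exponential mechanism. The entropy of the price distribution equals $\ln\sum_{\mathbb P}e^{\epsilon'K/2}-\frac{\epsilon'}2\mathbb EK$, and it is at most $\ln|\mathbb P|$. ∎

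For comparison, there is a simple rule with pure privacy and a multiplicative overhead.

**Theorem 3.** If $L\ge\Delta+\Delta/\epsilon$, then a uniformly random proper $L$-coloring is $(\epsilon,0)$-private.

*Proof.* A proper coloring $x$ of $G-v$ has $n(x)\in[L-\Delta,L]$ extensions to $G$. The likelihood ratio is $n(x)/\mathbb E_{G-v}\,n$. Both it and its reciprocal are at most $L/(L-\Delta)\le e^\epsilon$. ∎

## V. Limits on Improvement

The bounds in this section apply to every grouping rule, whether efficient or not. We take $N$ large enough for the graphs constructed. By Lemma 2, we assume that the rule is invariant under isomorphisms.

### A. Extra Groups Are Necessary

**Theorem 4.** Let $\epsilon\le1/2400$, and let $j$ be an integer with $200\le j\le(\Delta+1)/3$. Then $L^*(\Delta,\epsilon,\delta)>\Delta+1+j/6$ in each of the following cases:

(i) $\Delta+1=3j$ and $\delta<e^{-16\epsilon j}/(56j)$;

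(ii) $\delta<\big(j/(\Delta+1)\big)^{17j}$.

*Proof.* Suppose that a private rule exists with $\Delta+1\le L\le\Delta+1+j/6$. Put $a=\Delta+1-3j$ and $T=\binom La$. We compare three admissible graphs.

- $G_0$ consists of $4T$ disjoint cliques $C_1,\dots,C_{4T}$ of size $a$. They are empty if $a=0$.
- $G_1$ adds to $G_0$ four cliques $A_1,\dots,A_4$ of size $j$. Each $A_i$ is completely joined to $C_i$, $A_{i-1}$ and $A_{i+1}$, with the indices of the $A_i$ taken modulo 4.
- $G_2$ is obtained from $G_1$ by deleting $A_2$ and $A_4$, and adding sets $B_1,B_3$ of size $2j$. For $i=1,3$, the set $C_i\cup A_i\cup B_i$ is made a clique of size $\Delta+1$.

There are chains of length $4j$ from $G_0$ to $G_1$, of length $6j$ from $G_1$ to $G_2$, and of length $6j$ from $G_2$ to $G_0$.

Let $E$ be the event that $C_1,\dots,C_4$ use the same set of labels, and put $\pi=\Pr_{G_0}[E]$. If $a=0$, then $\pi=1$. In general, some four of the $4T$ cliques must use the same set. Invariance therefore gives $\pi\ge(4T)^{-4}$.

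Let $X_i$ be the set of labels on $A_i$, and let $F$ be the event $|X_1\cap X_3|\ge5j/12$.

*(1) In $G_1$, a large overlap is forced.* On $E$, the sets $X_1\cup X_3$ and $X_2\cup X_4$ are disjoint subsets of a set of $L-a\le19j/6$ labels. Hence
$$|X_1\cap X_3|+|X_2\cap X_4|\ge4j-\frac{19j}6=\frac{5j}6 .$$
Rotating the four pairs $(A_i,C_i)$ is an automorphism that preserves $E$. Thus $\Pr_{G_1}[E]\le2\Pr_{G_1}[E\cap F]$.

*(2) In $G_2$, a large overlap is rare.* Condition on all labels outside $A_1\cup B_1$, and on the set of $3j$ labels used inside it. This determines $E$ and $X_3$. Every permutation of $A_1\cup B_1$ is an automorphism, so $X_1$ is a uniform $j$-subset of those $3j$ labels. At most a third of them lie in $X_3$. By Lemma 3(c) with $t=1/12$,
$$\Pr_{G_2}[E\cap F]\le e^{-j/72}\Pr_{G_2}[E].$$

*(3) Closing the chain.* Lemma 1 gives
$$\begin{aligned}\pi&\le e^{4\epsilon j}\big(\Pr_{G_1}[E]+4j\delta\big),\\ \Pr_{G_1}[E\cap F]&\le e^{6\epsilon j}\big(\Pr_{G_2}[E\cap F]+6j\delta\big),\\ \Pr_{G_2}[E]&\le e^{6\epsilon j}(\pi+6j\delta).\end{aligned}$$
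Together with the first two steps, these imply
$$\pi\le2e^{16\epsilon j-j/72}\,\pi+28j\delta\,e^{16\epsilon j}.$$
Since $\epsilon\le1/2400$ and $j\ge200$, the coefficient of $\pi$ on the right is at most $1/2$. Hence
$$\delta\ge\frac{\pi\,e^{-16\epsilon j}}{56j}.\tag{2}$$

In case (i) we have $\pi=1$, so (2) is a contradiction.

For case (ii), note that $3j\le L-a\le4j$ and $L\le\frac{19}{18}(\Delta+1)$. Thus
$$T\le\Big(\frac{eL}{3j}\Big)^{4j}\le\Big(\frac{\Delta+1}j\Big)^{4j}.$$
Also $56\cdot4^4\,j\,e^{16\epsilon j}\le3^j\le((\Delta+1)/j)^j$. Substituting into (2) gives $\delta\ge(j/(\Delta+1))^{17j}$, again a contradiction. ∎

### B. Pure Privacy Costs a Factor of Almost $e$

**Theorem 5.** For every $\eta\in(0,1)$ there are positive constants $\epsilon_0$, $C$ and $\Delta_0$ with the following property. If $\Delta\ge\Delta_0$, $\epsilon\le\epsilon_0$ and $0\le\delta\le e^{-C\epsilon\Delta}/(C\Delta)$, then
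$$L^*(\Delta,\epsilon,\delta)>(e-\eta)\Delta .$$

*Proof.* *(1) A fixed obstruction.* This step is Shearer's argument [13]. Choose an integer $d\ge2$ so large that, with $\alpha=1/((e-\eta/2)d)$,
$$p:=1-e^{-\alpha}\ >\ p_*:=\frac{(d-1)^{d-1}}{d^d}.$$
This is possible because $dp\to1/(e-\eta/2)$ and $dp_*\to1/e$.

For a graph $H$, let $\Phi(H)=\sum_I(-p)^{|I|}$, where $I$ ranges over its independent sets. We claim that $\Phi(H)<0$ for some tree $H$ of maximum degree at most $d$.

Let $\Phi_n$ be the value for the complete $(d-1)$-ary tree of depth $n$, and put $\Phi_{-1}=\Phi_{-2}=1$. Splitting on the root gives
$$\Phi_n=\Phi_{n-1}^{d-1}-p\,\Phi_{n-2}^{(d-1)^2}.$$
Suppose that no $\Phi_n$ is negative. A first zero would be followed by a negative value, so all are positive. The ratios $z_n=\Phi_n/\Phi_{n-1}^{d-1}$ then lie in $(0,1]$ and satisfy $z_n=1-p/z_{n-1}^{d-1}$. Since $z^{d-1}(1-z)\le p_*$ on $[0,1]$, each step decreases $z_n$ by at least $p-p_*$. This is impossible, and the claim follows.

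Fix such a tree $H$, with $h$ vertices. Put $\tau=|\Phi(H)|/2^{h+1}$ and $\kappa=\tau^2\eta^2/(8h)$. These constants depend only on $\eta$.

*(2) The conflict graph.* Suppose that a private rule exists with $L\le(e-\eta)\Delta$. Let $j=\lfloor\Delta/d\rfloor$. Replace each vertex $i$ of $H$ by an independent set $V_i$ of $j$ buyers, and each edge by a complete bipartite graph. Add $R$ isolated buyers, and designate $r$ of them as the *reference sample*. Choose $r$ and then $R$ so large that
$$hj\sqrt{L/r}+\frac{(r+hj)^2}{R}\le e^{-\kappa j}.\tag{3}$$
The resulting graph $G$ is admissible.

*(3) Splitting labels into equal cells.* The rule may use some labels much more often than others, so we first equalize them. Let $\nu$ be the empirical distribution of the labels in the reference sample. Partition $[0,1)$ into intervals $J_c$ of length $\nu(c)$, one for each label $c$.

Put $\ell=1-e^{-\alpha/j}\le\alpha/j$. The number of disjoint intervals of length $\ell$ that fit, each inside a single $J_c$, is at least
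$$\frac1\ell-L\ge\frac j\alpha-(e-\eta)\Delta\ge\frac{\eta\Delta}2-\frac1\alpha .$$
For large $\Delta$ we may therefore select $m=\lceil\eta\Delta/4\rceil$ of them, as a function of $\nu$. Call them *cells*.

Each buyer in $\bigcup_iV_i$ with label $c$ draws an independent uniform point of $J_c$, or no point if $J_c$ is empty. For $I\subseteq V(H)$, let $Y_I$ count the cells that receive a point from every $V_i$ with $i\in I$. In particular, $Y_\emptyset=m$.

Adjacent classes use disjoint labels, so $Y_I=0$ unless $I$ is independent. By inclusion–exclusion,
$$\sum_{I\text{ independent}}(-1)^{|I|}Y_I=\#\{\text{cells with no point}\}\ge0 .$$
Let $E_I$ be the event $|Y_I-mp^{|I|}|\ge\tau m$. If $E_I$ failed for every independent $I$, the sum would be at most $m(\Phi(H)+2^h\tau)<0$. Hence some nonempty independent set $I$ satisfies
$$\Pr_G[E_I]\ge2^{-h}.\tag{4}$$

*(4) Deleting the other classes.* Let $G_I$ be obtained by deleting every $V_i$ with $i\notin I$. This takes at most $hj$ deletions. The graph $G_I$ has no edges, so its labels are exchangeable.

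By Lemma 3(d), the labels of the reference sample and the remaining classes are within $(r+hj)^2/R$ of a mixture of i.i.d. sequences. For an i.i.d. sequence with marginal $\nu^*$, Cauchy–Schwarz gives $\mathbb E\|\nu-\nu^*\|_1\le\sqrt{L/r}$. So, at a total variation cost bounded by (3), we may assume that the class labels are i.i.d. from $\nu$ given the reference sample.

Under that assumption, the points are i.i.d. uniform on $[0,1)$. A class hits a given cell with probability $1-(1-\ell)^j=p$, so $\mathbb EY_I=mp^{|I|}$. Moving one point changes $Y_I$ by at most 1. Using Lemma 3(b) and $m\ge\eta j/4$, we obtain
$$\Pr_{G_I}[E_I]\le2e^{-2\tau^2m^2/(hj)}+e^{-\kappa j}\le3e^{-\kappa j}.$$

Lemma 1 and (4) now give
$$2^{-h}\le e^{\epsilon hj}\big(3e^{-\kappa j}+hj\delta\big).$$
Take $\epsilon_0=\kappa/(2h)$ and $C=h2^{h+1}$. The right side is then at most $3e^{-\kappa j/2}+2^{-h-1}$, which is a contradiction for large $\Delta$. ∎

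## VI. Comparison of the Bounds

Our evaluation is analytical. The next statement collects the bounds on the number of extra groups.

**Corollary 1.** Let $0<\epsilon\le1/2400$, $0<\delta\le\epsilon^2$ and $\lambda=\ln(1/\delta)$. With absolute implied constants,
$$\Omega\Big(\frac\lambda\epsilon\Big)\ \le\ \sup_\Delta\big(L^*(\Delta,\epsilon,\delta)-\Delta\big)\ \le\ O\Big(\frac\lambda{\epsilon^2}\Big).$$
Moreover, for every $\Delta$,
$$\Omega\Big(\frac{\min\{\Delta,\lambda\}}{\ln(2+\Delta/\lambda)}\Big)\ \le\ L^*(\Delta,\epsilon,\delta)-\Delta\ \le\ O\Big(\min\Big\{\frac\Delta\epsilon,\frac\lambda{\epsilon^2}\Big\}\Big).$$

*Proof.* The upper bounds are Theorems 1 and 3.

For the first lower bound, take $j=\lfloor\lambda/(100\epsilon)\rfloor\ge200$ and $\Delta=3j-1$. Since $1/\epsilon\le e^{\lambda/2}$,
$$56j\,e^{16\epsilon j}\le0.56\,\lambda\,e^{0.66\lambda}<e^\lambda .$$
So Theorem 4(i) applies.

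For the second, let $x=\min\{\Delta,\lambda\}/\ln(2+\Delta/\lambda)$ and $j=\lfloor x/500\rfloor$. If $j<200$, the bound follows from $L^*-\Delta\ge1$. Otherwise, note that $t\ln((\Delta+1)/t)$ increases for $t\le(\Delta+1)/3$, and that $\Delta/x\le(2+\Delta/\lambda)^2$. Hence
$$17j\ln\frac{\Delta+1}j\le\frac{17x}{500}\big(\ln1000+2\ln(2+\Delta/\lambda)\big)<\lambda .$$
So Theorem 4(ii) applies. ∎

The number of groups governs spatial reuse. In Algorithm 1 each label is uniform on $[L]$, by symmetry. Assigning $M\le\Delta+1$ channels to $M$ fixed groups therefore serves every buyer with probability $M/(\Delta+s)$. On a clique of size $\Delta+1$, even a non-private allocation cannot guarantee every buyer more than $M/(\Delta+1)$. The ratio of these guarantees tends to 1 when $\Delta$ grows faster than $\epsilon^{-2}\log(1/\delta)$.

## VII. Conclusions

The grouping step of a double spectrum auction can hide each buyer's presence and conflicts while never placing interfering buyers together. For small fixed $\epsilon$, the least number of extra groups that works for all degrees is $\Theta(\log(1/\delta))$, and random greedy coloring attains it. Under pure privacy with a small budget, at least almost $e$ times the non-private number of groups is required.

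Two quantitative gaps remain: $\epsilon^{-1}$ against $\epsilon^{-2}$, and a logarithmic factor when $\Delta$ is much larger than $\log(1/\delta)$. Our lower bounds also require small $\epsilon$, and all our results assume a public degree bound.
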